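# Discovering Event Queries with One Invariant: A Short Correctness Proof for Shinohara-Style Discovery of SWG-Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleest-Meißner, Sattler, Schmid, Schweikardt and Weidlich (ICDT 2022) gave a greedy algorithm that refines an initial subsequence-query with wildcards and gap-size constraints (swg-query) until it is descriptive for a sample of traces. Descriptive means most specific among the sufficiently supported queries of a class $Q$ that have the same length, window size and gap-size constraints. We give a short, self-contained proof of their correctness theorem under its original assumptions: there are at least two types, $Q$ is closed under isomorphisms and $m$-grained generalisations, and the initial query belongs to $Q$, has sufficient support, and contains no variable more than $m$ times. The proof rests on one loop invariant. A substitution that turns the current query into a sufficiently supported member of $Q$ is injective on the types and the variables kept so far. No partial isomorphisms are needed, and no competing query is followed through the run.

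**2012 ACM Subject Classification** Theory of computation → Database query languages (principles)

**Keywords and phrases** event queries, descriptive patterns, Shinohara's algorithm, loop invariants

## 1 Introduction

An event stream processing system raises an alarm when incoming events match a query. Often its users can point to past incidents but cannot write down a query that would have announced them. Query discovery derives such a query from the recorded traces.

**Example 1.1.** A delivery service logs scans at two depots ($\mathsf A$, $\mathsf B$), transfers ($\mathsf T$) and failed deliveries ($\mathsf F$). Two parcels that were later lost have the traces $\mathsf{AFAF}$ and $\mathsf{BFTBF}$. Both match the query string $x\,\mathsf F\,x\,\mathsf F$ if we allow a window of five events and gaps of at most one event. Replacing the variable $x$ by any fixed event loses one of the traces, so this query is as specific as the data permit.

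Kleest-Meißner et al. [6] formalised this setting by means of *swg-queries*. They carried over Angluin's descriptive patterns [1], as well as Shinohara's algorithm for computing them [11], which Fernau et al. [3] had analysed for restricted pattern classes. Later work treats multi-dimensional events [7], disjunction and generalised gaps [4], intervals [5], and a wider range of discovery algorithms [9].

The algorithm of [6] visits each variable of an initial query once. If possible, it replaces the variable by a type or by a variable kept earlier, and otherwise it keeps the variable. The resulting query must always be *feasible*, that is, lie in a prescribed class $Q$ and match enough traces. The main result of [6], Theorem 3.4 there, says that every run from a feasible query ends in a descriptive one. It assumes at least two types, closure of $Q$ under isomorphisms and $m$-grained generalisations, and at most $m$ occurrences of each variable in the initial query. The difficulty is that a generalisation of a feasible query need not be feasible. One therefore has to explain why a rejected replacement never deserves a second attempt.

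We know of two earlier arguments. The one outlined in [6] fixes a hypothetical better query and shows inductively that the intermediate queries are *partially isomorphic* to it on the visited positions. Its authors describe the induction step as their central technical task and defer it to a full version. A shorter argument is sketched by Schmid [10, Section 2], who examines the first position at which the output and a better pattern differ. That sketch concerns Angluin's patterns, processed from left to right, from a string of distinct variables, and without a restricting class. It also presupposes that the variable names of the two patterns have been aligned. Our comparison is with these two accounts; we have not seen the proofs deferred in [4, 6].

In this paper we prove the full theorem from an invariant that refers only to the current string $s$, the set $\Gamma$ of types and the set $V$ of kept variables:

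> For every substitution $h$: if $h(s)$ is feasible, then $h$ is injective on $\Gamma\cup V$.

At the start this is trivial, and at the end it gives descriptiveness. Each of the two branches of the loop preserves it because of one equation between strings. The proof of the invariant compares no positions, aligns no variable names and never looks back at an earlier stage of the run. The order of visits plays no role, and the closure properties of $Q$ enter through a single short lemma.

Several ingredients are borrowed. Lemma 2.1, which we reprove, is the containment criterion of [6, Theorem 2.3], in the tradition of [1, 2]. The idea that a better query reveals a missed replacement underlies both earlier arguments. Overwriting the unvisited part of a pattern by fresh variables is the idea behind the closure conditions of [3, 6]. The equation used for a kept variable is the one that justifies variable elimination in unification [8]. Our contribution is the invariant and the resulting proof.

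Section 2 defines the queries and characterises containment. Section 3 presents the algorithm, the theorem and its proof. Section 4 discusses the role of the assumptions.

## 2 Traces, Queries and Containment

The definitions are those of [6]. Let $\Gamma$ be a finite or infinite set of *types* with $|\Gamma|\ge 2$, and let $\mathrm{Vars}$ be a disjoint, countably infinite set of *variables*. A *symbol* is a type or a variable, and a *trace* is an element of $\Gamma^+$. We write $s[i]$ for the $i$th symbol of a string $s$ and $\mathrm{vars}(s)$ for the set of its variables.

A *substitution* is a map $h$ from symbols to symbols that fixes every type. It acts on strings letter by letter, and $h(s)$ is called an *instance* of $s$. A substitution is *ground* if all its values are types. For a variable $x$ and a symbol $y$, we obtain $s\langle x\mapsto y\rangle$ from $s$ by replacing every $x$ with $y$.

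Fix a length $\ell\ge1$, a window size $w\in\mathbb N\cup\{\infty\}$, and gap-size constraints $c=((c_i^-,c_i^+))_{1\le i<\ell}$ over $\mathbb N\times(\mathbb N\cup\{\infty\})$, with $c_i^-\le c_i^+$ and $\ell+\sum_i c_i^-\le w$. An *$(\ell,w,c)$-query* is a triple $(s,w,c)$, where $s$ is a string of $\ell$ symbols. All queries below have these parameters, so we identify a query with its string.

A trace $t$ *matches* $s$ if there are a ground substitution $\mu$ and positions $e_1<\dots<e_\ell$ of $t$ such that

$$t[e_1]\cdots t[e_\ell]=\mu(s),\qquad e_\ell-e_1+1\le w,\qquad c_i^-\le e_{i+1}-e_i-1\le c_i^+\quad(1\le i<\ell).$$

The set of traces that match $s$ is denoted by $\mathrm{Mod}(s)$.

Queries $s$ and $r$ are *isomorphic* if $r=h(s)$ for a substitution $h$ that is injective on $\Gamma\cup\mathrm{vars}(s)$. Such an $h$ only renames the variables of $s$, so each of the two queries is an instance of the other.

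**Lemma 2.1.** *For $(\ell,w,c)$-queries $r$ and $s$ over at least two types, $\mathrm{Mod}(r)\subseteq\mathrm{Mod}(s)$ if and only if $r$ is an instance of $s$.*

*Proof.* If $r=h(s)$, then a match of $r$ using $\mu$ is a match of $s$ using $\mu\circ h$.

Conversely, assume the inclusion and let $\mu$ be any ground substitution. For each $i<\ell$, insert $c_i^-$ arbitrary types after the $i$th letter of $\mu(r)$. The resulting trace matches $r$, and hence $s$. Its length is only $\ell+\sum_i c_i^-$, so every match uses exactly the $\ell$ original letters. Thus $\mu(r)$ is an instance of $s$, which gives

$$s[i]=s[j]\ \Rightarrow\ \mu(r[i])=\mu(r[j])\qquad\text{and}\qquad s[i]\in\Gamma\ \Rightarrow\ \mu(r[i])=\mu(s[i]).$$

Since $|\Gamma|\ge2$, any two distinct symbols receive different values under some ground $\mu$. Both implications therefore hold with $\mu$ omitted. They then say that $s[i]\mapsto r[i]$ is well defined and fixes types, so it extends to a substitution. ∎

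## 3 Discovery of Descriptive Queries

Fix a finite non-empty set $\mathcal S$ of traces (the *sample*), a rational *support threshold* $0<\mathrm{sp}\le1$, and a class $Q$ of queries. The *support* of $s$ is $\mathrm{supp}(s)=|\mathcal S\cap\mathrm{Mod}(s)|/|\mathcal S|$.

**Definition 3.1.** A query $s$ is *feasible* if $s\in Q$ and $\mathrm{supp}(s)\ge\mathrm{sp}$. It is *descriptive* (for $\mathcal S$ with respect to $Q$, $\mathrm{sp}$ and $(\ell,w,c)$) if it is feasible and no feasible $r$ satisfies $\mathrm{Mod}(r)\subsetneq\mathrm{Mod}(s)$.

**Definition 3.2.** The class $Q$ is *closed under isomorphisms* if it contains every query isomorphic to one of its members. For $m\in\mathbb N_{\ge1}\cup\{\infty\}$, it is *closed under $m$-grained generalisations* if the following holds. Whenever $s\in Q$ and $P$ is a set of at most $m$ positions that carry the same symbol in $s$, there is a variable outside $\mathrm{vars}(s)$ such that writing it on all positions of $P$ yields a member of $Q$.

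### 3.1 The Algorithm and Its Guarantees

Algorithm 1 is the algorithm of [6], with its inner search loop condensed into lines 6 and 7. The set $U$ holds the unvisited variables and $V$ the kept ones.

**Algorithm 1.** Input: $\mathcal S$, $\mathrm{sp}$, and an initial query $s_0\in Q$.

```
1  if supp(s₀) < sp then return ⊥
2  Δ := the set of types occurring in at least sp·|S| traces of S
3  s := s₀;  U := vars(s₀);  V := ∅
4  while U ≠ ∅ do
5      remove an arbitrary variable x from U
6      if s⟨x ↦ y⟩ is feasible for some y ∈ Δ ∪ V
7          then s := s⟨x ↦ y⟩ for an arbitrary such y     // replace x
8          else V := V ∪ {x}                              // keep x
9  return s
```

The following theorem collects the correctness guarantees of [6, Section 3.1].

**Theorem 3.3** (Kleest-Meißner et al. [6]). *Let $|\Gamma|\ge2$ and $m\in\mathbb N_{\ge1}\cup\{\infty\}$. Let $Q$ be closed under isomorphisms and $m$-grained generalisations, and let $s_0\in Q$ be an $(\ell,w,c)$-query in which no variable occurs more than $m$ times. For every sample, every support threshold and every run of Algorithm 1:*

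*(a) If $\mathrm{supp}(s_0)<\mathrm{sp}$, the run returns $\bot$, and no descriptive query $r$ satisfies $\mathrm{Mod}(r)\subseteq\mathrm{Mod}(s_0)$.*

*(b) If $\mathrm{supp}(s_0)\ge\mathrm{sp}$, the run stops after $|\mathrm{vars}(s_0)|$ iterations and returns a descriptive query $s$ with $\mathrm{Mod}(s)\subseteq\mathrm{Mod}(s_0)$.*

*(c) The run returns $s_0$ if and only if $s_0$ is descriptive.*

Part (c) is a test for descriptiveness. To compute a descriptive query from scratch, take $m=1$ and let $s_0$ consist of $\ell$ distinct variables. Every query is an instance of this $s_0$. By the closure properties, $s_0\in Q$ unless $Q$ contains no $(\ell,w,c)$-query at all.

### 3.2 The Correctness of the Algorithm

We first note when feasibility passes from an instance back to the query it came from.

**Lemma 3.4.** *Let $Q$ be closed under isomorphisms and $m$-grained generalisations. Let $V\subseteq\mathrm{Vars}$, and let $p$ be a query in which each variable outside $V$ occurs at most $m$ times. If $h$ is a substitution that is injective on $\Gamma\cup V$ and $h(p)$ is feasible, then $p$ is feasible.*

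*Proof.* Lemma 2.1 gives $\mathrm{supp}(p)\ge\mathrm{supp}(h(p))\ge\mathrm{sp}$. For each $z\in\mathrm{vars}(p)\setminus V$ in turn, redefine $h(z)$ as a variable that does not occur in the current string $h(p)$. This overwrites at most $m$ positions carrying the same symbol, so the new variable can be chosen such that $h(p)$ stays in $Q$. Afterwards $h$ is injective on $\Gamma\cup\mathrm{vars}(p)$. So $p$ is isomorphic to a member of $Q$, and hence $p\in Q$. ∎

*Proof of Theorem 3.3.* Part (a) holds because $\mathrm{Mod}(r)\subseteq\mathrm{Mod}(s_0)$ implies $\mathrm{supp}(r)\le\mathrm{supp}(s_0)$.

For (b), note that an iteration removes one variable from $U$, overwrites only that variable, and writes only a symbol of $\Gamma\cup V$. So there are $|\mathrm{vars}(s_0)|$ iterations. Between iterations, $s$ is a feasible instance of $s_0$, the sets $U$ and $V$ partition $\mathrm{vars}(s)$, and each variable of $U$ occurs at most $m$ times. We show that the loop maintains the following invariant.

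$$\text{Every substitution } h \text{ for which } h(s) \text{ is feasible is injective on } \Gamma\cup V. \tag{$*$}$$

Initially $V=\emptyset$, and $(*)$ holds because substitutions fix types. Now consider an iteration that visits $x$, with $s$ and $V$ denoting the values at its start.

*Case 1: $x$ is replaced by $y$.* Suppose that $h(s\langle x\mapsto y\rangle)$ is feasible. Let $g$ agree with $h$, except that $g(x)=h(y)$. Then
$$g(s)=h(s\langle x\mapsto y\rangle).$$
By $(*)$, $g$ is injective on $\Gamma\cup V$, where it coincides with $h$.

*Case 2: $x$ is kept.* Suppose that $h(s)$ is feasible. By $(*)$, $h$ is injective on $\Gamma\cup V$, so we only have to exclude that $h(x)=h(y)$ for some $y\in\Gamma\cup V$. For such a $y$ we would have
$$h(s\langle x\mapsto y\rangle)=h(s),$$
and Lemma 3.4 would make $s\langle x\mapsto y\rangle$ feasible. A type that occurs in a feasible query occurs in every trace matching it, and so lies in $\Delta$. Hence $y\in\Delta\cup V$, and $x$ would not have been kept.

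When the loop ends, $V=\mathrm{vars}(s)$. By Lemma 2.1, every feasible $r$ with $\mathrm{Mod}(r)\subseteq\mathrm{Mod}(s)$ has the form $h(s)$. By $(*)$, it is isomorphic to $s$, so $\mathrm{Mod}(r)=\mathrm{Mod}(s)$. Thus $s$ is descriptive. Since $s$ is an instance of $s_0$, we also have $\mathrm{Mod}(s)\subseteq\mathrm{Mod}(s_0)$.

For (c), if the run returns $s_0$, then $s_0$ is descriptive by (b). If it returns $\bot$, then $s_0$ is not feasible. If it returns a query $s\ne s_0$, then $s$ is a feasible instance of $s_0$ with fewer variables. A substitution cannot increase the number of variables, so $s_0$ is not an instance of $s$. Lemma 2.1 gives $\mathrm{Mod}(s)\subsetneq\mathrm{Mod}(s_0)$, so $s_0$ is not descriptive. ∎

## 4 Discussion and Concluding Remarks

The invariant explains why one pass suffices. Once a variable has been kept, no feasible refinement of the current query can turn it into a type or merge it with another kept variable. The bound on occurrences in Theorem 3.3 is needed for this, as the next example shows.

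**Example 4.1.** Let $\Gamma=\{\mathsf a,\mathsf b\}$ and $\ell=w=4$, with all gap-size constraints $(0,0)$. Let $\mathcal S=\{\mathsf{aaaa},\mathsf{aabb}\}$ and $\mathrm{sp}=1$, so that $\Delta=\{\mathsf a\}$. Let $Q$ consist of the queries with at most one repeated variable. This class is closed under isomorphisms and $1$-grained generalisations.

Start from $s_0=xxyz$, which violates the bound $m=1$, and visit $y$, $z$, $x$ in this order. The variable $y$ is kept, because $xx\mathsf az$ has too little support. The variable $z$ is kept, because $xxy\mathsf a$ has too little support and $xxyy\notin Q$. Replacing $x$ by $\mathsf a$ then gives the output $\mathsf{aa}yz$. This query is not descriptive, since $\mathsf{aa}yy$ is feasible and strictly more specific.

Section 3.2 uses only two facts about matching: Lemma 2.1, and the fact that the finite set $\Delta$ contains every type occurring in a feasible query. The proof therefore applies unchanged to any semantics for strings of a fixed length that has these two properties. When $Q$ is the class of all queries, Lemma 3.4 reduces to its first sentence, and the argument consists of the containment criterion and the two equations in Cases 1 and 2.

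We have not addressed two questions raised in [6]: which descriptive queries some run can return, and how all descriptive queries can be produced efficiently.

## References

[1] D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.* 21(1):46–62, 1980.

[2] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *STOC*, pages 77–90, 1977.

[3] H. Fernau, F. Manea, R. Mercaş, and M. L. Schmid. Revisiting Shinohara's algorithm for computing descriptive patterns. *Theor. Comput. Sci.* 733:44–54, 2018.

[4] A. Frochaux and S. Kleest-Meißner. Puzzling over subsequence-query extensions: Disjunction and generalised gaps. In *AMW*, 2023. arXiv:2305.08236.

[5] A. Frochaux, S. Kleest-Meißner, and B. Scheidt. Reaching new limits: Discovery of multi-dimensional disjunctive subsequence-queries with intervals. In *BTW*, pages 49–70, 2025.

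[6] S. Kleest-Meißner, R. Sattler, M. L. Schmid, N. Schweikardt, and M. Weidlich. Discovering event queries from traces: Laying foundations for subsequence-queries with wildcards and gap-size constraints. In *ICDT*, LIPIcs 220, pages 18:1–18:21, 2022.

[7] S. Kleest-Meißner, R. Sattler, M. L. Schmid, N. Schweikardt, and M. Weidlich. Discovering multi-dimensional subsequence queries from traces – from theory to practice. In *BTW*, 2023.

[8] A. Martelli and U. Montanari. An efficient unification algorithm. *ACM Trans. Program. Lang. Syst.* 4(2):258–282, 1982.

[9] R. Sattler, S. Kleest-Meißner, S. Lange, M. L. Schmid, N. Schweikardt, and M. Weidlich. DISCES: Systematic discovery of event stream queries. In *SIGMOD*, 2025.

[10] M. L. Schmid. Extending Shinohara's algorithm for computing descriptive (Angluin-style) patterns to subsequence patterns. arXiv:2206.13918, 2022.

[11] T. Shinohara. Polynomial time inference of pattern languages and its application. In *7th IBM Symposium on Mathematical Foundations of Computer Science*, pages 191–209, 1982.
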